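# Optimal concentration of self-bounding functions under a given product measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove tail bounds for self-bounding and weakly self-bounding functions that take into account the number and the law of the underlying independent variables. They sharpen the three inequalities of Boucheron, Lugosi and Massart, often already in the variance factor. For every common law of the variables, the exponents are best possible, except perhaps for the lower tail under bounded increments when $a>1$. As an application, Hoeffding's relative entropy bound for sums is extended to self-bounding functions. The upper tails are obtained from a coupling, and the lower tails from the entropy method run along a nonlinear flow.

**Key words:** concentration inequality, self-bounding function, entropy method, large deviations.

**AMS Subject Classification:** Primary 60E15; Secondary 60F10, 60C05.

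## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with laws $P_1,\dots,P_n$ on a measurable space $\mathcal X$, and an integrable random variable $Z=f(X_1,\dots,X_n)$. For each $i$, let $f_i$ be a measurable function on $\mathcal X^n$ that does not depend on the $i$-th coordinate. We assume throughout that $f_i\le f$, and we write $\Delta_i=f-f_i$. Fix $a\ge0$ and $b\in\mathbb R$, and put
$$v=a\,\mathbb EZ+b,\qquad G(\lambda)=\log\mathbb E e^{\lambda(Z-\mathbb EZ)} .$$

**Definition 1.** *The function $f$ is* $(a,b)$-self-bounding *if $\Delta_i\le1$ for all $i$ and $\sum_i\Delta_i\le af+b$.*

For $(a,b)=(1,0)$, Boucheron, Lugosi and Massart [3] proved the Poisson bound $G(\lambda)\le v(e^\lambda-\lambda-1)$. General parameters were introduced by McDiarmid and Reed [12]. Maurer [11] studied a larger class.

**Definition 2.** *The function $f$ is* weakly $(a,b)$-self-bounding *if $\sum_i\Delta_i^2\le af+b$.*

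The main theorem of Boucheron, Lugosi and Massart [4], stated for $f,b\ge0$, gives
$$\mathbb P\{\pm(Z-\mathbb EZ)\ge t\}\le\exp\left(-\frac{t^2}{2(v+ct)}\right)\tag{1}$$
in three situations:

- the upper tail of a self-bounding function, with $c=(3a-1)_+/6$;
- the upper tail of a weakly self-bounding function, with $c=a/2$ (this is due to Maurer);
- the lower tail of a weakly self-bounding function with $\Delta_i\le1$, with $c=(1-3a)_+/6$.

The last statement is formulated in [4] without our standing assumption $f_i\le f$, which holds in the applications given there. An account of these results is in [5, Chapter 6]. More recently, Crowley and Esnaola [6] studied bounds of the form (1) for increments bounded by an arbitrary constant.

Inequality (1) involves neither $n$ nor the $P_i$, and this has a cost. For the sum of $n$ fair bits, $v$ is twice the variance. For sums the loss is repaired by Hoeffding's relative entropy bound [8]. For functions with bounded differences, sharp exponents are given by Alon, Boppana and Spencer [1] and by Rio [13]. On the uniform cube, the logarithmic Sobolev inequality recovers the factor two in Maurer's upper bound (see [5, Chapter 5]). Our aim is to find the sharp exponents for self-bounding functions under an arbitrary law.

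The laws enter through two one-dimensional quantities. Let $\mathcal P\subset[0,1]$ be the closure of the set of all probabilities $P_i(A)$, and define
$$\beta(\theta,K)=\max_{p\in\mathcal P}\left\{\log(1-p+pe^\theta)-\theta Kp\right\},$$
$$\gamma(c)=\max_i\ \sup_\rho\int\left(c(\sqrt\rho-1)_+^2-\rho\log\rho\right)dP_i ,$$
where $\rho$ ranges over probability densities with respect to $P_i$. When $a=0$, we read $(K^a-1)/a$ as $\log K$ and $1/a$ as $\infty$.

**Theorem 1.** *Let $\lambda>0$.*

*(i) If $f$ is $(a,b)$-self-bounding, then for every $K\ge1$,*
$$G(\lambda)\le\lambda\kappa v+n\beta(\theta,K),\qquad\text{where }\ \kappa=\frac{K^a-1}{a},\quad\theta=\lambda K^{-(1-a)_+}.$$

*(ii) If $f$ is weakly $(a,b)$-self-bounding, then for every $\kappa>0$,*
$$G(\lambda)\le\lambda\kappa v+n\gamma\big(\lambda(1/\kappa+a)\big).$$

*(iii) If $f$ is weakly $(a,b)$-self-bounding and $\Delta_i\le1$ for all $i$, then for every $K\in(0,1]$,*
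$$G(-\lambda)\le\lambda\kappa v+n\beta(-\lambda,K),\qquad\text{where }\ \kappa=\frac{1-K}{K+a(1-K)}.$$

*(iv) If $f$ is $(a,b)$-self-bounding, the inequality in (iii) holds with $\kappa=(1-K^a)/a$.*

*(v) If $f$ is weakly $(a,b)$-self-bounding, with no bound on the $\Delta_i$, then for every $\kappa\in(0,1/a)$,*
$$G(-\lambda)\le\lambda\kappa v+n\max_{p\in\mathcal P}\left\{\log(1-p)+\lambda(1/\kappa-a)p\right\}.$$

Parts (i)–(iii) correspond to the three cases of (1). Each part has the form $G(\pm\lambda)\le\lambda\kappa v+nB(\lambda,\kappa)$. Markov's inequality therefore gives, for all $n$ and $t\ge0$,
$$\mathbb P\{\pm(Z-\mathbb EZ)\ge t\}\le e^{-nI(v/n,\,t/n)},\qquad I(\nu,\tau)=\sup_{\lambda,\kappa}\{\lambda\tau-\lambda\kappa\nu-B(\lambda,\kappa)\}.\tag{2}$$
The second result says that this exponent is exact.

**Theorem 2.** *Let $X_1,X_2,\dots$ be independent with an arbitrary common law $P$. Fix $a\ge0$ and one of the five parts of Theorem 1. In parts (iii) and (iv), assume $a\le1$. Let $\nu,\tau\ge0$ satisfy $I(\nu,\tau)<\infty$. Then there are bounded functions $Z_n$ of $X_1,\dots,X_n$, satisfying the hypotheses of that part with parameters $(a,b_n)$, such that $a\mathbb EZ_n+b_n\le n\nu+o(n)$ and*
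$$\mathbb P\{\pm(Z_n-\mathbb EZ_n)\ge n\tau-o(n)\}\ge e^{-nI(\nu,\tau)-o(n)} .$$

The parameter $K$ interpolates between two kinds of inequality. At $K=1$ the term in $v$ disappears, leaving the bounded differences estimate of [1; 13]. At $K=(e^\theta-1)/\theta$ we have $\beta(\theta,K)=0$ for every law, and the term in $n$ disappears. The intermediate values produce the dependence on $n$ and on the laws. For example, Sections 2 and 3 replace the variance factor $v$ by $v(1-v/n)$ and by $v(1-\alpha)$, where $\alpha$ is the smallest atom.

The bound (2) is never worse than (1). Indeed, $B$ is largest for an atomless law, and after adding constants we may take $Z_n,b_n\ge0$ in Theorem 2. Applying (1) to $Z_n$ then gives $I(\nu,\tau)\ge\tau^2/(2(\nu+c\tau))$. In the remaining case, part (iii) with $a>1$, we have $\kappa\le1-K$. The choice $K=(1-e^{-\lambda})/\lambda$ gives $G(-\lambda)\le v(e^{-\lambda}+\lambda-1)\le v\lambda^2/2$. We do not claim that (iii) and (iv) are optimal for $a>1$.

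The upper bounds start from Marton's coupling [10]. One step, inequality (5) below, is related to the noise stability estimate of Feldman, Kothari and Vondrák [7] on the cube. For the lower bounds we borrow from Bobkov, Gentil and Ledoux [2] the idea of applying an entropy inequality along a Hamilton–Jacobi flow. Shu [14] developed this idea on graphs, with a different flow.

## 2 Binomial bounds

In this section nothing is assumed about the laws, so we enlarge $\mathcal P$ to $[0,1]$. Write
$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

**Corollary 1.** *Suppose that $p=v/n\in(0,1/2]$. If $f$ is $(1,b)$-self-bounding, then*
$$\mathbb P\{Z\ge\mathbb EZ+t\}\le e^{-n\,\mathrm{kl}(p+t/n,\,p)},\qquad 0<t\le n-2v .$$
*If $f$ is weakly $(a,b)$-self-bounding with $a\ge1$ and $\Delta_i\le1$, then*
$$\mathbb P\{Z\le\mathbb EZ-t\}\le e^{-n\,\mathrm{kl}(p-t/n,\,p)},\qquad 0<t\le v .$$

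*Proof.* Put $q=p\pm t/n$. The case $q=0$ follows by a limit, so assume $q>0$. Choose
$$\theta=\int_p^q\frac{ds}{s(1-s)},\qquad K=\frac{q-p}{\theta p(1-p)}=\frac{e^\theta-1}{\theta(1-p+pe^\theta)} .$$
The first expression for $K$ shows that $K\ge1$ if $p<q\le1-p$, and that $K\le1$ if $q<p$. The second shows that $p$ maximizes the concave function defining $\beta(\theta,K)$. Part (i), or part (iii) together with $\kappa\le1-K$, gives
$$G(\theta)\le\theta v(K-1)+n\beta(\theta,K)=n\left(\log(1-p+pe^\theta)-\theta p\right).$$
Markov's inequality completes the proof. □

For $a=1$ and $b=0$, these are exactly Hoeffding's bounds for a sum of $n$ independent $[0,1]$-valued variables with total mean $\mathbb EZ$. They apply, for instance, to configuration functions [3], such as the number of distinct values in a sample. Some restriction on $p$ is necessary: adding a constant to a sum of fair bits raises $p$ above $1/2$ and leaves the variance equal to $n/4$.

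**Corollary 2.** *Let $f$ be weakly $(a,b)$-self-bounding, with $v>0$, and let $0<h<\sqrt n$. Then*
$$\mathbb P\{Z\ge\mathbb EZ+2h\sqrt v+ah^2\}\le(1-h^2/n)^{2n}.$$
*If moreover $ah<\sqrt v$, then*
$$\mathbb P\{Z\le\mathbb EZ-2h\sqrt v+ah^2\}\le(1-h^2/n)^{n}.$$

*Proof.* We first check that
$$\mathrm{kl}(q,p)+2\log\left(1-(\sqrt q-\sqrt p)^2\right)\ge0\qquad\text{for }0<p\le q .$$
Put $p=qs^2$. The left side vanishes at $s=1$. Its derivative in $s\in(0,1)$ is nonpositive exactly when
$$2s(1-qs^2)\le(1+s)\left(1-q(1-s)^2\right).$$
This inequality is affine in $q$ and holds at $q=0$ and at $q=1$.

Every law on $[0,\infty)$ with mean one is a mixture of laws with mean one carried by at most two points. Applying this to the law of $\rho$ gives
$$\gamma(c)\le\sup_{p\le q}\left\{c(\sqrt q-\sqrt p)^2-\mathrm{kl}(q,p)\right\}\le\sup_{0\le y<1}\{cy+2\log(1-y)\}.$$
Now take $\kappa=h/\sqrt v$ in (2). In part (ii), choose $\lambda$ so that $\lambda(1/\kappa+a)=2/(1-h^2/n)$. In part (v), choose it so that $\lambda(1/\kappa-a)=1/(1-h^2/n)$. The maxima over $y$ and over $p$ are then attained at $h^2/n$, and the two bounds follow. □

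The first bound improves on $e^{-2h^2}$, which is the exact Chernoff bound obtained from Maurer's estimate $G(\lambda)\le v\lambda^2/(2-a\lambda)$.

## 3 Functions of discrete variables

For discrete laws there is a gain however large $n$ may be. Suppose that each $P_i$ is carried by finitely many points, each of mass at least $\alpha\in(0,1/2]$. For $\lambda\ne0$ put
$$K_\alpha(\lambda)=\frac{\log(1-\alpha+\alpha e^\lambda)}{\alpha\lambda}.$$

**Corollary 3.** *If $f$ is $(a,b)$-self-bounding, then*
$$G(\lambda)\le\lambda v\,\frac{K_\alpha(\lambda)^a-1}{a}\tag{3}$$
*for all $\lambda<0$, and also for all $\lambda>0$ when $a\ge1$. If $f$ is weakly $(a,b)$-self-bounding, $h>0$ and $ah<\sqrt v$, then*
$$\mathbb P\{Z\le\mathbb EZ-2h\sqrt v+ah^2\}\le(1-\alpha)^{h^2/\alpha}.$$

*Proof.* By concavity, $p^{-1}\log(1-p+pe^\lambda)$ is nonincreasing in $p$. Since $\mathcal P$ does not meet $(0,\alpha)$, we get $\beta(\lambda,K_\alpha(\lambda))=0$. By Jensen's inequality, $K_\alpha(\lambda)-1$ has the sign of $\lambda$. Hence (3) follows from parts (i) and (iv).

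For the last assertion use part (v), with $\kappa=h/\sqrt v$ and $\lambda(1/\kappa-a)=-\alpha^{-1}\log(1-\alpha)$. The maximum over $\mathcal P$ is again zero. □

Near zero, the right side of (3) is $v(1-\alpha)\lambda^2/2+O(\lambda^3)$. When $a=1$ and $v/\alpha$ is an integer, it is the cumulant generating function of a centered binomial variable with parameters $v/\alpha$ and $\alpha$.

Here are two examples on the uniform cube. A nonnegative submodular function with marginal values in $[-1,1]$ is $(2,0)$-self-bounding (Vondrák [15]). It therefore satisfies
$$\log\mathbb Ee^{\lambda Z}\le\frac{4\,\mathbb EZ}{\lambda}\log^2\frac{1+e^\lambda}2\qquad\text{for all }\lambda\ne0 .$$
A function with $\sum_i\Delta_i^2\le v$ satisfies $\mathbb P\{Z\le\mathbb EZ-t\}\le2^{-t^2/(2v)}$. For such functions, [4, Corollary 2] gives $e^{-t^2/(8v)}$ under additional conditions, including a bound on the increments of $f^2$.

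## 4 Proofs

We begin by reducing Theorem 1 to finite spaces. The functions $f$ and $f_i$ are measurable for the $n$-fold product of a countably generated $\sigma$-field on $\mathcal X$. Take an increasing sequence of finite partitions generating this $\sigma$-field. Replace $f$ and the $f_i$ by their conditional expectations given the cells containing $X_1,\dots,X_n$.

By independence, the new $f_i$ does not depend on the $i$-th cell. By Jensen's inequality, the hypotheses are preserved. The mean is unchanged, the set $\mathcal P$ can only shrink, and $\gamma$ can only decrease. Martingale convergence and Fatou's lemma then transfer the bounds to the original $f$.

In proving Theorem 1 we thus assume that each $X_i$ ranges over a finite set whose points have positive mass. For a function $F$ on the product, write
$$\Delta_iF=F-\min_{x_i}F .$$
Since $0\le\Delta_if\le\Delta_i$, the hypotheses hold with $\Delta_if$ in place of $\Delta_i$. We set $r=1$ for self-bounding functions and $r=2$ for weakly self-bounding functions, so that $\sum_i(\Delta_if)^r\le af+b$.

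*Proof of Theorem 1, parts (i) and (ii).* Let $U=(U_1,\dots,U_n)$ have density proportional to $e^{\lambda f}$ with respect to $\bigotimes P_i$. Let $\rho_i$ be the conditional density of $U_i$ given $U_{<i}=(U_1,\dots,U_{i-1})$, with respect to $P_i$. By the chain rule for relative entropy,
$$G(\lambda)=\lambda\big(\mathbb Ef(U)-\mathbb EZ\big)-\sum_i\mathbb E\int\rho_i\log\rho_i\,dP_i .\tag{4}$$

Given $U$, draw independent $R_1,\dots,R_n$, where $R_i$ has law proportional to $(1-\rho_i)_+P_i$, or law $P_i$ if $\rho_i\equiv1$. Given $(U,R)$ and a vector $\pi\in[0,1]^n$, form $Y$ by choosing, independently for each $i$, the value $U_i$ with probability $\pi_i$ and the value $R_i$ otherwise. Let $M(\pi)$ be the conditional mean of $f(Y)$ given $(U,R)$. The function $M$ is multilinear, and $M(1,\dots,1)=f(U)$.

Put $\pi_i^*=\min(1,1/\rho_i(U_i))$. For $\pi=\pi^*$, the vector $Y_{<i}$ is generated from $U_{<i}$ and independent randomness. The law of $Y_i$ given $(U_{<i},Y_{<i})$ is therefore
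$$\min(\rho_i,1)P_i+(1-\rho_i)_+P_i=P_i .$$
Hence $Y$ has law $\bigotimes P_i$, and $\mathbb EM(\pi^*)=\mathbb EZ$.

Fix $(U,R)$. The derivative $\partial_iM$ is at most the mean of $\Delta_if(Y)$ given that $U_i$ is chosen. By Jensen's inequality,
$$\sum_i\pi_i(\partial_iM)_+^r\le aM+b\qquad\text{on }[0,1]^n .$$

In part (i), suppose that $\pi\le\pi'\le K\pi$ coordinatewise. Along the path $\min(\pi',e^s\pi)$, $0\le s\le\log K$, we have $dM/ds\le aM+b$. Therefore
$$M(\pi')\le M(\pi)+\kappa\big(aM(\pi)+b\big)=K^aM(\pi)+\kappa b.\tag{5}$$
Also $\partial_iM\le1$, so for any $\pi\le\pi'$,
$$M(\pi')\le M(\pi)+\sum_i(\pi_i'-\pi_i).\tag{6}$$
If $a\ge1$, go from $\pi^*$ to $\min(1,K\pi^*)$ using (5), and then to $(1,\dots,1)$ using (6). If $a<1$, go from $\pi^*$ to $\max(\pi^*,1/K)$ using (6), and then to $(1,\dots,1)$ using (5). In both cases,
$$f(U)\le M(\pi^*)+\kappa\big(aM(\pi^*)+b\big)+K^{-(1-a)_+}\sum_i(1-K\pi_i^*)_+ .$$
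Multiplying by $\lambda$ and taking expectations gives
$$\lambda\big(\mathbb Ef(U)-\mathbb EZ\big)\le\lambda\kappa v+\theta\sum_i\mathbb E\int(\rho_i-K)_+\,dP_i .$$
Let $A=\{\rho_i>K\}$. The variational formula for entropy gives
$$\theta\int(\rho_i-K)_+\,dP_i-\int\rho_i\log\rho_i\,dP_i\le\log\int e^{\theta\mathbf 1_A}dP_i-\theta KP_i(A)\le\beta(\theta,K).$$
Together with (4), this proves (i).

In part (ii), put $h_i=1-\sqrt{\pi_i^*}$ and follow the path $\pi_i(s)=(\sqrt{\pi_i^*}+sh_i)^2$, $0\le s\le1$. By the Cauchy–Schwarz inequality,
$$dM/ds\le2\|h\|_2\sqrt{aM+b}.$$
Thus $\sqrt{aM+b}$ grows at rate at most $a\|h\|_2$, and
$$\begin{aligned}f(U)-M(\pi^*)&\le2\|h\|_2\sqrt{aM(\pi^*)+b}+a\|h\|_2^2\\&\le\kappa\big(aM(\pi^*)+b\big)+(1/\kappa+a)\|h\|_2^2 .\end{aligned}$$
Since $\mathbb E[h_i^2\mid U_{<i}]=\int(\sqrt{\rho_i}-1)_+^2\,dP_i$, part (ii) follows from (4). □

For the lower tail we let the function evolve according to
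$$\partial_sF_s=-\sum_i(\Delta_iF_s)^r,\qquad F_0=f.\tag{7}$$
This is a finite system of ordinary differential equations with a locally Lipschitz right side. The next lemma shows that the flow contracts the increments, while the self-bounding property limits the decrease of the function.

**Lemma 1.** *Assume $\Delta_if\le1$ for all $i$. Let $\ell$ and $\kappa$ solve*
$$\ell'=-\ell^r,\quad\ell(0)=1,\qquad\kappa'=(1-a\kappa)^r,\quad\kappa(0)=0 .$$
*Then (7) has a solution for all $s\ge0$, and*
$$\Delta_iF_s\le\ell(s),\qquad F_s\ge f-\kappa(s)(af+b).$$

*Proof.* Suppose that $H_0\le f$ and $\partial_sH_s\le-\sum_i(\Delta_iH_s)^r$. At any point maximizing $H_s-F_s$, we have $\Delta_iH_s\ge\Delta_iF_s$ for all $i$. Hence the right derivative of $\max(H_s-F_s)$ is nonpositive, and $H_s\le F_s$.

Taking $H_s=\min f$ shows that $\min f\le F_s\le f$, so the solution is global. We may also take $H_s=f-\kappa(s)(af+b)$, because $1-a\kappa>0$ and $\Delta_iH_s=(1-a\kappa)\Delta_if$. This proves the second inequality.

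Let $\delta(s)$ be the largest value of $F_s(x)-F_s(y)$ over pairs that agree outside one coordinate. Consider a maximizing pair, agreeing outside coordinate $j$. Then $\Delta_jF_s(x)=\delta$ and $\Delta_jF_s(y)=0$. For $i\ne j$, the minimum over coordinate $i$ at $x$ exceeds the corresponding minimum at $y$ by at most $\delta$. Thus $\Delta_iF_s(x)\ge\Delta_iF_s(y)$. It follows that the right derivative of $\delta$ is at most $-\delta^r$, and so $\delta\le\ell$. □

For $L\in(0,1]$, write $F^L$ for the solution at the time $s$ when $\ell(s)=L$. Then
$$F^1=f,\qquad 0\le\Delta_iF^L\le L,\qquad\partial_LF^L=\sum_i\left(\Delta_iF^L/L\right)^r.\tag{8}$$
The lower bounds rest on the following estimate, whose proof occupies Section 5.

**Lemma 2.** *Assume $\Delta_if\le1$ for all $i$. For $r\in\{1,2\}$, $\lambda>0$ and $K\in(0,1]$,*
$$\log\mathbb Ee^{-\lambda Z}\le-\lambda\,\mathbb EF^K+n\beta(-\lambda,K).$$

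*Proof of Theorem 1, parts (iii)–(v).* If $r=1$, then $\ell(s)=K$ at $s=\log(1/K)$, where $\kappa(s)=(1-K^a)/a$. If $r=2$, then $\ell(s)=K$ at $s=1/K-1$, where
$$\kappa(s)=\frac s{1+as}=\frac{1-K}{K+a(1-K)}.$$
Lemma 1 gives $\mathbb EF^K\ge\mathbb EZ-\kappa v$. Lemma 2 now proves (iii) and (iv).

For (v), put $x=\lambda(1/\kappa-a)$. The space is finite, so for large $T$ the function $f/T$ has increments at most one. It is weakly $(a/T,b/T^2)$-self-bounding. Apply (iii) to it, with $\lambda T$ in place of $\lambda$ and $K=x/(\lambda T)$:
$$G(-\lambda)\le\frac{\lambda v(1-K)}{x/\lambda+a(1-K)}+n\max_{p\in\mathcal P}\left\{\log(1-p+pe^{-\lambda T})+xp\right\}.$$
As $T\to\infty$, the first term tends to $\lambda\kappa v$. By compactness of $\mathcal P$, the second decreases to the term in (v). □

*Proof of Theorem 2.* Call $(\nu,\tau,D)\in\mathbb R^3$ *attainable* if there is a sequence $Z_n$ as in the theorem, with $D$ in place of $I(\nu,\tau)$. Let $\mathcal S$ be the set of attainable triples.

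The set $\mathcal S$ contains the origin and lies in $\{\nu\ge0,\ D\ge0\}$. It is stable under increasing $\nu$ or $D$ and under decreasing $\tau$. It is closed, by a diagonal argument. It is also convex. To see this, split the variables into two blocks and add functions of the two blocks. The sum belongs to the same class with the same $a$, the values of $v$ add, and the two deviation events are independent.

We shall show that, for all $\lambda>0$ and all admissible $\kappa>0$,
$$\sup_{\mathcal S}\,(\lambda\tau-\lambda\kappa\nu-D)\ge B(\lambda,\kappa).\tag{9}$$
Let us first deduce the theorem. If $(\nu,\tau,I(\nu,\tau))\notin\mathcal S$, some linear form $c_1\tau-c_2\nu-c_3D$ is strictly larger at this point than its supremum over $\mathcal S$. The stability properties force $c_1,c_2,c_3\ge0$. Since $I\ge0$ and $0\in\mathcal S$, we have $c_1>0$. Increasing $c_2$ and $c_3$ slightly preserves the strict inequality. We may thus write the form as $\lambda\tau-\lambda\kappa\nu-D$ with $\lambda,\kappa>0$.

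If $\kappa$ is admissible, the value of the form at our point is at most $B(\lambda,\kappa)$, by the definition of $I$. This contradicts (9). Otherwise we are in one of parts (iii)–(v), with $\kappa\ge1/a$. In these parts $B(\lambda,\kappa')=0$ for $\kappa'<1/a$ close enough to $1/a$. The value at our point is then at most zero, which is again a contradiction.

It remains to prove (9), and we may assume $B>0$. We use the following construction. Fix a set $A$ with $p=P(A)\in(0,1)$, and a number $q\in[0,1]$. Let $g$ be a nondecreasing Lipschitz function on $[0,1]$, constant on each side of the interval between $p$ and $q$. Suppose that $w=ag+b_0$ satisfies
$$s\,g'(s)^r\le w(s)\quad\text{almost everywhere}.\tag{10}$$
Let $S$ count the indices $i\le n$ with $X_i\in A$. Set $f=ng(S/n)$, and define $f_i$ by omitting $X_i$ from the count. Averaging (10) over $[(S-1)/n,S/n]$ when $S\ge1$ gives
$$\sum_i\Delta_i^r\le af+nb_0+\|g'\|_\infty^r ,$$
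and this also holds when $S=0$. If $g'\le1$, then $\Delta_i\le1$. The law of large numbers and Stirling's formula show that
$$(\nu,\tau,D)=\big(w(p),\ |g(q)-g(p)|,\ \mathrm{kl}(q,p)\big)$$
is attainable, for the upper tail if $q>p$ and for the lower tail if $q<p$.

In each example below, $g$ has a curved piece on which $(sg'^r)'=ag'$. We choose $b_0$ so that (10) is an equality on that piece. There may also be a piece of slope one, adjacent to it at a point where $w(s)=s$. Condition (10) holds on this piece if it lies to the right and $a\ge1$, or to the left and $a\le1$.

*Part (i).* Take $p=P(A)$ for which the expression defining $\beta(\theta,K)$ is positive, and put $q=pe^\theta/(1-p+pe^\theta)$. That expression equals $\theta(q-Kp)-\mathrm{kl}(q,p)$, so $q>Kp$.

If $a\ge1$, take $g'=(s/(Kp))^{a-1}$ on $[p,Kp]$ and $g'=1$ on $[Kp,q]$. Then
$$\nu=pK^{1-a},\qquad\tau=\kappa\nu+q-Kp.$$
If $a<1$, take $g'=1$ on $[p,q/K]$ and $g'=(sK/q)^{a-1}$ on $[q/K,q]$. Then
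$$\nu=q/K-a(q/K-p),\qquad\tau=\kappa\nu+K^{a-1}(q-Kp).$$
In both cases $\lambda\tau-\lambda\kappa\nu-D=\theta(q-Kp)-\mathrm{kl}(q,p)$. Taking the supremum over $A$ proves (9).

*Parts (iii) and (iv).* Take $p=P(A)$ for which the expression defining $\beta(-\lambda,K)$ is positive. Put $q_u=pe^{-u}/(1-p+pe^{-u})$ and $q=q_\lambda$. That expression equals $\lambda(Kp-q)-\mathrm{kl}(q,p)$. Since it is positive and $\log q_u$ is concave in $u$,
$$Kp>-\frac1\lambda\log(1-p+pe^{-\lambda})=\frac1\lambda\int_0^\lambda q_u\,du\ge\sqrt{pq}.$$
Thus $q<K^2p\le K^rp$. Take $g'=1$ on $[q,K^rp]$. On $[K^rp,p]$ take
$$g'=\left(\frac s{Kp}\right)^{a-1}\quad\text{if }r=1,\qquad g'=a+(1-a)K\sqrt{p/s}\quad\text{if }r=2 .$$
These slopes are at most one because $a\le1$. We get $\nu=pK^{1-a}$ and $\nu=p(K+a(1-K))^2$, respectively. In both cases $\tau=\kappa\nu+Kp-q$, which proves (9).

*Part (v).* Take $q=0$, with $g'=a+(1/\kappa-a)\sqrt{p/s}$ on $[\varepsilon,p]$ and $g'=0$ elsewhere. Then $\nu=p/\kappa^2$ and $D=-\log(1-p)$. As $\varepsilon\to0$, the deviation $\tau$ tends to $\kappa\nu+(1/\kappa-a)p$. This proves (9).

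*Part (ii).* By conditioning on finite partitions, the supremum defining $\gamma$ may be restricted to densities $\rho$ with finitely many values. Let $A_j$ be the level sets of positive probability on which $\rho>1$. Put
$$p_j=P(A_j),\qquad q_j=\int_{A_j}\rho\,dP,\qquad h_j=\sqrt{q_j}-\sqrt{p_j}.$$
Apply the construction to each $A_j$, with
$$g_j'(s)=\frac{h_j/\kappa+a(\sqrt s-\sqrt{p_j})}{\sqrt s}\quad\text{on }[p_j,q_j],$$
and add the resulting functions. The $A_j$ are disjoint, so each variable contributes to at most one count, and the sums of squared increments add. Stirling's formula for the multinomial law shows that
$$\nu=\kappa^{-2}\sum_jh_j^2,\qquad\tau=\kappa\nu+(1/\kappa+a)\sum_jh_j^2,\qquad D=\int\rho\log\rho\,dP$$
is attainable. Since $\sum_jh_j^2=\int(\sqrt\rho-1)_+^2\,dP$, inequality (9) follows. □

The optimality of the threshold $a=1/3$ is left open in [4]. For the lower tail of weakly self-bounding functions, (9) settles it. Let $P$ be atomless and $a<1/3$. Then $\beta(-\lambda,K)>0$ exactly when $K>(1-e^{-\lambda})/\lambda$. In part (iii), this value of $K$ corresponds to
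$$\kappa=\lambda/2+(1-3a)\lambda^2/12+O(\lambda^3).$$
Hence $B(\lambda,\lambda/2)>0$ for small $\lambda$, and some attainable triple has $D<\lambda\tau-\lambda^2\nu/2$. The bound $e^{-t^2/(2v)}$ therefore fails for every $a<1/3$.

## 5 Proof of Lemma 2

For a random variable $\xi$ and $u>0$, let $\mathbb E_u$ denote expectation under the law tilted by $e^{-u\xi}$. Put
$$N_u(\xi)=-\frac1u\log\mathbb Ee^{-u\xi},\qquad\mathcal E_u(\xi)=\frac{\operatorname{Ent}(e^{-u\xi})}{\mathbb Ee^{-u\xi}}=-u\,\mathbb E_u\xi-\log\mathbb Ee^{-u\xi},$$
where $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. Set $N_0(\xi)=\mathbb E\xi$. Write $m_p(u)$ for the value of $N_u$ at a Bernoulli variable with mean $p$.

We shall pass from $N_0$ to $N_\lambda$ while the parameter $L$ of the flow passes from $K$ to $1$. The first two lemmas show that Bernoulli variables are extremal for each kind of step we take. The third chooses the path so that the same Bernoulli variable is extremal throughout.

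**Lemma 3.** *Let $c_1,c_2\ge0$, $u>0$ and $r\in\{1,2\}$. On a finite probability space, the maximum of*
$$J(\xi)=c_1\mathcal E_u(\xi)-c_2\,\mathbb E_u\xi^r$$
*over $[0,1]$-valued $\xi$ is attained at an indicator.*

*Proof.* We may assume that there are at least two points, all of positive mass. Vary the value $x$ of $\xi$ at one point, and let $\pi$ be the tilted mass of that point. Differentiation gives
$$\frac{dJ}{dx}=\pi\left[c_1u^2(x-\mathbb E_u\xi)+c_2u(x^r-\mathbb E_u\xi^r)-c_2rx^{r-1}\right].$$
Let $A_k\ge0$ be the tilted conditional mean of $\xi^k$ on the other points. It does not depend on $x$, and $x^k-\mathbb E_u\xi^k=(1-\pi)(x^k-A_k)$. Moreover $1/(1-\pi)=1+Ce^{-ux}$ for a constant $C>0$. Thus
$$\frac1{\pi(1-\pi)x}\frac{dJ}{dx}=c_1u^2\left(1-\frac{A_1}x\right)+c_2u\left(x^{r-1}-\frac{A_r}x\right)-c_2rx^{r-2}\left(1+Ce^{-ux}\right).$$
The right side is nondecreasing in $x>0$. Hence $dJ/dx$ cannot change sign from positive to negative, and the maximum over $[0,1]$ is attained at an endpoint. Repeat this at every point. □

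**Lemma 4.** *Let $F$ be a function of $X_1,\dots,X_n$ with $\Delta_iF\le1$ for all $i$. If $0\le u_1<u_2$, then*
$$N_{u_1}(F)-N_{u_2}(F)\le n\max_{p\in\mathcal P}\{m_p(u_1)-m_p(u_2)\}.$$

*Proof.* By continuity we may assume $u_1>0$. Let $\mu$ be the maximum on the right, and let $R=u_2/u_1$. For a function $W$ of one variable $X_i$ with values in $\{e^{-u_1},1\}$, the definition of $\mu$ gives
$$\|W\|_R\le e^{u_1\mu}\,\mathbb EW.$$
A function with values in $[e^{-u_1},1]$ is a convex combination of such functions. By the triangle inequality and homogeneity, the bound extends to every positive function of $X_i$ with $\max W/\min W\le e^{u_1}$.

The function $e^{-u_1F}$ satisfies this ratio condition in each variable, and integrating out one variable preserves the condition in the others. By induction, $\|e^{-u_1F}\|_R\le e^{nu_1\mu}\,\mathbb Ee^{-u_1F}$. Taking logarithms proves the lemma. □

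Now fix $\lambda>0$ and $K\in(0,1]$. Let $p\in\mathcal P$ maximize $Kp-m_p(\lambda)$, so that
$$\beta(-\lambda,K)=\lambda\big(Kp-m_p(\lambda)\big).\tag{11}$$
We may take $p<1$, since the value at $1$ is $K-1$ and the value at $0$ is zero.

**Lemma 5.** *There is a positive real-analytic function $L$ on $[0,\lambda]$, with $L(0)=K$ and $L(\lambda)=1$, such that $L\cdot(m_q-m_p)$ is nondecreasing for every $q\in\mathcal P$.*

*Proof.* For $s\in[0,1]$ put
$$k_s(u)=\partial_sm_s(u)=\frac{1-e^{-u}}{u(1-s+se^{-u})},\qquad k_s(0)=1 .$$
If $s>s'$, then $k_s/k_{s'}$ is nondecreasing in $u$. Consequently, the average of $k_s$ over an interval, divided by its average over an interval lying to the left, is nondecreasing in $u$. To see this, divide both averages by $k_{s_0}$, where $s_0$ separates the intervals.

Let $d_q$ be the average of $k_s$ between $p$ and $q$, with $d_p=k_p$. Then $m_q-m_p=(q-p)d_q$. Put
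$$p_+=\inf\big(\mathcal P\cap(p,1]\big),\qquad p_-=\sup\big(\mathcal P\cap[0,p)\big),\qquad d_\pm=d_{p_\pm},$$
where $p_-$ is used only if $p>0$. The maximality of $p$ gives $d_-(\lambda)\le K\le d_+(\lambda)$.

The preceding observation shows that $d_+/d_-$ is nondecreasing. Splitting the average $d_q$ at $p_\pm$ also shows that $d_q/d_+$ is nondecreasing for $q\ge p_+$, and that $d_q/d_-$ is nonincreasing for $q\le p_-$.

If $p>0$, set $L=Kd_-^{-\eta}d_+^{-(1-\eta)}$, with $\eta\in[0,1]$ chosen so that $L(\lambda)=1$. If $p=0$, set $L=Ke^{\eta u}/d_+$, with $\eta\ge0$ chosen in the same way. For $q\in\mathcal P$, the function $Ld_q$ is then nondecreasing when $q>p$ and nonincreasing when $q<p$. Multiplying by $q-p$ proves the claim. □

*Proof of Lemma 2.* The function $L$ of Lemma 5 need not be monotone. However, $[0,\lambda]$ splits into finitely many intervals of two kinds:

1. intervals on which $L$ is nondecreasing, with values in $[K,1]$;
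2. intervals at whose two endpoints $L$ takes the same value, belonging to $[K,1]$.

Indeed, let $u_0$ be the last point at which $L=K$. Then $[0,u_0]$ is of the second kind. So are the closures of the components of $\{u\in[u_0,\lambda]:L(u)>\min_{[u,\lambda]}L\}$. There are finitely many of these, because $L$ is analytic. The remaining intervals are of the first kind.

Whenever $L(u)\le1$, define
$$\xi^u=\frac{F^{L(u)}}{L(u)},\qquad\Psi(u)=L(u)\big(N_u(\xi^u)-n\,m_p(u)\big).$$
We claim that on each interval, the value of $\Psi$ at the right endpoint is at least its value at the left endpoint.

On an interval $[u_1,u_2]$ of the second kind, $\xi^{u_1}=\xi^{u_2}$, and this function has increments at most one by (8). By Lemma 5, $p$ maximizes $m_q(u_1)-m_q(u_2)$ over $q\in\mathcal P$. The claim follows from Lemma 4.

On an interval of the first kind, write $\xi=\xi^u$. Differentiation and (8) give
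$$\big(LN_u(\xi)\big)'=(L/u)'\,\mathcal E_u(\xi)+L'\sum_i\mathbb E_u(\Delta_i\xi)^r,\tag{12}$$
where the tilt is by $e^{-u\xi}$. For a Bernoulli variable $\zeta$ with mean $q$, the same computation gives
$$(Lm_q)'=(L/u)'\,\mathcal E_u(\zeta)+L'\,\mathbb E_u\zeta^r.\tag{13}$$
By Lemma 5, $(Lm_q)'\ge(Lm_p)'$ for every $q\in\mathcal P$. Taking $q=0$ shows that $(Lm_p)'\le0$. If $(L/u)'\ge0$, the right side of (12) is nonnegative, and hence $\Psi'\ge0$.

Suppose that $(L/u)'<0$. We use the subadditivity of entropy (see [9] or [5, Chapter 4]): for a positive function $W$ of independent variables,
$$\operatorname{Ent}(W)\le\sum_i\mathbb E\operatorname{Ent}^{(i)}(W),$$
where the superscript $(i)$ indicates integration over $X_i$ alone. Take $W=e^{-u\xi}$. As a function of $X_i$, it is proportional to $e^{-u\Delta_i\xi}$. The right side of (12) is therefore at least
$$\sum_i\mathbb E\left[\frac{\mathbb E^{(i)}W}{\mathbb EW}\left((L/u)'\,\mathcal E_u^{(i)}(\Delta_i\xi)+L'\,\mathbb E_u^{(i)}(\Delta_i\xi)^r\right)\right].$$
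Since $0\le\Delta_i\xi\le1$, Lemma 3 and (13) bound the inner parenthesis from below by $\min_{q\in\mathcal P}(Lm_q)'=(Lm_p)'$. The weights $\mathbb E^{(i)}W/\mathbb EW$ have mean one. Thus $\Psi'\ge0$ in this case too, and the claim is proved.

Summing over the intervals gives $\Psi(\lambda)\ge\Psi(0)$, that is,
$$N_\lambda(Z)-n\,m_p(\lambda)\ge\mathbb EF^K-nKp .$$
Multiplying by $-\lambda$ and using (11) completes the proof. □
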